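# A SHORT PROOF OF N-INDEPENDENT LATENT DIMENSION AND SAMPLE COMPLEXITY FOR WASSERSTEIN-STABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DeepSets compress a set of $N$ points into an average of $m$ features. A recent theorem states that, for an $L_F$-Lipschitz functional of the empirical measure on $[0,1]^D$, uniform error $\tau$ is attainable with $m\le\lceil 3\sqrt D L_F/\tau\rceil^D$, whatever the value of $N$. Its proof, like the closest earlier ones, rebuilds a measure from the features, evaluates the target on that measure, and shows that the resulting decoder is continuous. We prove the theorem, with the same constant, without rebuilding a measure. The encoder is the law of a randomly rounded point, the decoder is an infimum of cones, and one inequality connects them. Keeping finitely many cones gives ReLU networks exactly, so no universal approximation theorem is needed. An elementary counting argument then gives the accompanying sample-complexity theorem, with the factor $\varepsilon_r^{-2}$ in the target risk improved to $\varepsilon_r^{-1}$.

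## 1 INTRODUCTION

Point clouds and collections of scenarios have no preferred order, and models for such data should not depend on one. DeepSets (Zaheer et al., 2017) achieve this by averaging a feature map over the elements and decoding the average. The cost of the model depends on the number of features, called the latent dimension.

The paper that we revisit (Anonymous, 2027), henceforth the *source paper*, bounds this dimension independently of the set size for Wasserstein-stable targets. Its proof uses four lemmas, two transport plans, a projection onto the simplex and a separate case for large tolerances. A second construction approximates the encoder and decoder by networks, and pseudo-dimension estimates then yield a learning guarantee. Much of this work comes from turning the latent vector back into a probability measure. This raises a question: *can the decoder be written directly on the latent space?*

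We show that it can, and obtain the following.

▷ **Latent dimension from one inequality.** Sec. 4.1 gives the source paper's main theorem under the same hypotheses and with the same bound. The proof uses only the definition of $W_1$. It needs no normalization of weights, transport plan, extension step or case distinction.

▷ **ReLU networks from the same formulas.** The encoder is already a ReLU network, and the decoder becomes one when all but finitely many of its terms are discarded. This replaces the second construction and makes the network sizes explicit.

▷ **Sample complexity by counting.** Sec. 4.2 derives the learning guarantee from parameter rounding and Chernoff's inequality, the only external theorem that we use.

## 2 Related Work

Exact representation of all continuous permutation-invariant functions requires a latent dimension that grows with $N$ (Wagstaff et al., 2022). For approximation of Wasserstein-stable functions, Zhou et al. (2026) obtained logarithmic growth, and the source paper removed the dependence on $N$.

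The shortest earlier argument we know is the universality proof of de Bie et al. (2019). They integrate finite-element hat functions against the input, place the resulting masses on a grid, and apply the target to this discrete measure. For a Lipschitz target, their discretization lemma already gives a bound of the form $(\mathcal O(\sqrt D L_F/\tau))^D$ for small $\tau$, with a decoder defined on the simplex. Chen & Wang (2023) follow the same plan on compact metric spaces and observe that the network size is independent of $N$. Our rounding estimate is of the same kind as these discretization estimates. The savings lie in the remaining steps, listed in Table 1.

Table 1: Ingredients of the cardinality-independent approximation proofs.

| Study | Encoder | Rebuilds a measure | Decoder continuity | Passage to networks |
|---|---|---|---|---|
| de Bie et al. (2019) | Finite-element basis | Yes | Weak topology, on the simplex | Universal approximation |
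| Chen & Wang (2023) | Normalized exponentials | Yes | Through the rebuilt measure | Universal approximation |
| Source paper | Normalized bumps | Yes | Transport plan, then projection | Universal approximation |
| This paper | Law of a rounded point | **No** | **From the formula, on $\mathbb R^m$** | **Exact** |

The individual tools are classical. Adding noise before rounding is dithering (Roberts, 1962), and using one threshold for all coordinates is familiar from the Lovász extension (Lovász, 1983). The resulting probabilities are the hat functions of the Kuhn triangulation, which Yarotsky (2018) realizes by ReLU networks. Our decoder is the extension formula of McShane (1934), applied to data that are Lipschitz only up to an additive error. Hong et al. (2026) use a ReLU-realizable Lipschitz regression formula for DeepSets whose target is Lipschitz in a metric attached to a given encoder. Covering a network class by rounding its parameters is also standard (Schmidt-Hieber, 2020, Lemma 5). Our contribution is to combine these tools into a shorter proof.

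## 3 Problem Setting

### 3.1 Measure-Theoretic Representation

Write $\mathcal K=[0,1]^D$, where $D\ge1$, and let $\mathcal P(\mathcal K)$ be its set of Borel probability measures. We associate $\mathbf x\in\mathcal K^N$ with $\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$. As in the source paper,
$$W_1(\mu,\nu)=\sup_s\Big|\int s\,d\mu-\int s\,d\nu\Big|,$$
where $s:\mathcal K\to\mathbb R$ ranges over functions that are 1-Lipschitz for the Euclidean norm. Constants cancel, so we may require $s(0)=0$. Then $|s|\le\sqrt D$.

**Assumption 1** (Wasserstein stability). *The target $F:\mathcal P(\mathcal K)\to\mathbb R$ and the constant $L_F>0$ satisfy $|F(\mu)-F(\nu)|\le L_FW_1(\mu,\nu)$ for all $\mu,\nu$.*

### 3.2 Learning Problem

**Latent dimension.** A DeepSets model of latent dimension $m$ is a map
$$h(\mathbf x)=\rho\Big(\frac1N\sum_{i=1}^N\phi(x_i)\Big),\qquad \phi:\mathcal K\to\mathbb R^m,\quad\rho:\mathbb R^m\to\mathbb R. \tag{1}$$

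**Sample complexity.** Fix feedforward ReLU architectures for $\phi$ and $\rho$, with $W_\phi,W_\rho$ parameters and $L_\phi,L_\rho$ affine layers. We adopt the conventions of the source paper's proof (its Appendix C.2). The class $\mathcal H_N$ consists of the models (1) with parameters in $[-B,B]$ and outputs clipped to $[-A,A]$, where $B\ge1$ and $A\ge\max\{1,\sup|F|\}$.

Let $R\ge1$ bound all encoder outputs, and let $\Lambda\ge1$ be a Lipschitz constant for all decoders, both in the norm $\|\cdot\|_\infty$. One may take $R=(BW_\phi)^{L_\phi}$ and $\Lambda=(BW_\rho)^{L_\rho}$. None of these constants involves $N$.

The risk $\mathcal L_N(h)$ is the mean of $(h(X)-F(\mu_X))^2$ under a distribution $\mathcal D_N$ on $\mathcal K^N$. Its average over $M$ independent draws is $\widehat{\mathcal L}_M(h)$. An *$\alpha$-approximate empirical risk minimizer* is any $h\in\mathcal H_N$ with $\widehat{\mathcal L}_M(h)\le\inf_{\mathcal H_N}\widehat{\mathcal L}_M+\alpha$.

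## 4 Main Results

We treat approximation first and learning second. Theorems 4.1 and 4.2 are numbered as in the source paper.

### 4.1 N-Independent Latent Dimension

**Theorem 4.1.** *Suppose that Assumption 1 holds. Given $\tau>0$, put $m=\lceil3\sqrt D\,L_F/\tau\rceil^D$. There is one pair of continuous maps $\phi:\mathcal K\to\mathbb R^m$ and $\rho:\mathbb R^m\to\mathbb R$ with*
$$\Big|F(\mu_{\mathbf x})-\rho\Big(\frac1N\sum_{i=1}^N\phi(x_i)\Big)\Big|\le\tau\qquad\text{for all }N\ge1\text{ and }\mathbf x\in\mathcal K^N.$$

Write $\Phi(\mu)=\int\phi\,d\mu$ and $C=\sqrt D L_F$. Random rounding supplies an encoder for which
$$F(\mu)-\tau\le F(\nu)+C\|\Phi(\mu)-\Phi(\nu)\|_1 .$$
The right side depends on $\mu$ only through $\Phi(\mu)$, and it equals $F(\mu)$ when $\nu=\mu$. Its infimum over $\nu$ is therefore a valid decoder. Appendix A contains the full proof.

### 4.2 N-Independent Sample Complexity

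**Theorem 4.2.** *Suppose that Assumption 1 holds, and let $\varepsilon_r,\zeta\in(0,1)$. The architectures and $B$ can be chosen independently of $N$ so that $\mathcal H_N$ contains a model with uniform error at most $\sqrt{\varepsilon_r}/2$. For any class $\mathcal H_N$ containing such a model, and any $\mathcal D_N$, a sample of size*
$$M=\mathcal O\Big(\frac{A^2}{\varepsilon_r}\Big[(W_\phi L_\phi+W_\rho L_\rho)\log\frac{2ABR\Lambda(W_\phi+W_\rho)}{\varepsilon_r}+\log\frac1\zeta\Big]\Big)$$
*ensures that, with probability at least $1-\zeta$, all $\varepsilon_r/4$-approximate empirical risk minimizers have risk at most $\varepsilon_r$. The implied constant is absolute.*

The source paper's $\widetilde{\mathcal O}$ suppresses the scale $A$ and the logarithms of the accuracy and architecture bounds. In that notation, our estimate reads
$$M=\widetilde{\mathcal O}\Big(\frac{W_\phi L_\phi+W_\rho L_\rho+\log(1/\zeta)}{\varepsilon_r}\Big),$$
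which implies its bound with denominator $\varepsilon_r^2$. The gain is the usual one for noiseless labels: a uniformly accurate model has small empirical risk on every sample, so a one-sided deviation bound suffices. Appendix B contains the proof.

### 4.3 Discussion

**Why the decoder needs no separate analysis.** A decoder of the form $z\mapsto F(\sum_jz_j\delta_{c_j})$ has its variable inside $F$. One must keep $z$ in the simplex, study how the measure varies with $z$, extend the map to $\mathbb R^m$, and approximate it by a network. In our decoder, the values of $F$ are only additive constants, and $z$ appears only inside an $\ell^1$ norm. Its domain, its continuity and the ReLU form of each term can all be read from the formula.

**Where the target must be defined.** Rebuilding a measure requires values of $F$ at weighted grid measures, which need not be possible inputs. Our proof of Theorem 4.1 applies unchanged to a Lipschitz functional on any nonempty subset of $\mathcal P(\mathcal K)$, such as the empirical measures of one fixed size. One takes the infimum over that subset and obtains the error bound there.

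## 5 Conclusion

One rounding inequality and McShane's formula prove the cardinality-independent latent-dimension theorem. The same formulas give ReLU networks, and counting rounded parameters gives the learning guarantee.

Two limitations should be noted. (i) The latent dimension is still exponential in $D$. (ii) Our bound on the decoder size is exponential in $m$, so the construction establishes independence of $N$ without giving a practical architecture.

## APPENDIX

## A Proof of the N-Independent Latent-Dimension Result

*Proof of Theorem 4.1.* Put $C=\sqrt D L_F$ and $k=\lceil3C/\tau\rceil$, so that $m=k^D$.

**Step 1: round the input.** Draw one number $U$ uniformly from $[0,1)$, and define $J(x)\in\{0,\dots,k-1\}^D$ by $J_d(x)=\lfloor(k-1)x_d+U\rfloor$. Let $\phi(x)\in\mathbb R^m$ be the law of $J(x)$. With $y_0=0$ and $y_d=j_d-(k-1)x_d$, the event $J(x)=j$ says that $U\in\bigcap_{d=0}^D[y_d,y_d+1)$. Hence
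$$\phi_j(x)=\Big(1+\min_{0\le d\le D}y_d-\max_{0\le d\le D}y_d\Big)_+, \tag{2}$$
which is continuous in $x$.

**Step 2: compare two measures.** Let $c_j\in\mathcal K$ have coordinates $(j_d+\frac12)/k$. Since $|(k-1)x_d-J_d(x)|\le1$ and $|x_d-\frac12|\le\frac12$, we have $|kx_d-J_d(x)-\frac12|\le\frac32$. Thus every 1-Lipschitz $s$ with $s(0)=0$ satisfies
$$\Big|s(x)-\sum_js(c_j)\phi_j(x)\Big|\le\mathbb E\,\|x-c_{J(x)}\|_2\le\frac{3\sqrt D}{2k}\le\frac{\tau}{2L_F}.$$
Write $\Phi(\mu)=\int\phi\,d\mu$. Integrating against $\mu$ and $\nu$, and using $|s(c_j)|\le\sqrt D$, gives $W_1(\mu,\nu)\le\tau/L_F+\sqrt D\,\|\Phi(\mu)-\Phi(\nu)\|_1$. By Assumption 1,
$$F(\mu)-\tau\le F(\nu)+C\|\Phi(\mu)-\Phi(\nu)\|_1\qquad\text{for all }\mu,\nu. \tag{3}$$

**Step 3: take the infimum.** For $z\in\mathbb R^m$, set
$$\rho(z)=\inf_{\nu\in\mathcal P(\mathcal K)}\big\{F(\nu)+C\|z-\Phi(\nu)\|_1\big\}. \tag{4}$$
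Inequality (3) and the choice $\nu=\mu$ give $F(\mu)-\tau\le\rho(\Phi(\mu))\le F(\mu)$. As an infimum of $C$-Lipschitz functions that is finite at one point, $\rho$ is finite and $C$-Lipschitz everywhere. Taking $\mu=\mu_{\mathbf x}$ proves the theorem. □

## B Proof of the N-Independent Sample-Complexity Result

We first reduce (4) to finitely many terms, and then reduce the hypothesis class to finitely many models.

### B.1 ReLU Realization

**Proposition B.1** (Exact ReLU realization). *Both maps in Theorem 4.1 can be taken to be ReLU networks, with the same $m$ and $\tau$. For some integer $T\le(1+4C/\tau)^{m+1}$, their sizes satisfy*
$$W_\phi=\mathcal O(Dm),\quad L_\phi=\mathcal O(\log 2D),\quad W_\rho=\mathcal O(mT),\quad L_\rho=\mathcal O(\log 2T).$$

*Proof.* The vectors $v(\mu)=(F(\mu),C\Phi(\mu))\in\mathbb R^{m+1}$ lie in the $\ell^1$ ball of radius $2C$ about $(F(\delta_0),0)$. Choose a maximal family $\nu_1,\dots,\nu_T$ whose vectors are pairwise more than $\tau$ apart in $\ell^1$. The balls of radius $\tau/2$ about these vectors are disjoint, so comparing volumes gives the bound on $T$.

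Restrict the infimum in (4) to this family. By (3), we still have $\rho(\Phi(\mu))\ge F(\mu)-\tau$. By maximality,
$$\rho(\Phi(\mu))\le F(\mu)+\min_t\|v(\mu)-v(\nu_t)\|_1\le F(\mu)+\tau .$$

The encoder (2) and the restricted decoder are ReLU networks, because
$$a=a_+-(-a)_+,\qquad |a|=a_++(-a)_+,\qquad \max\{a,b\}=a+(b-a)_+,$$
and $\min\{a,b\}=-\max\{-a,-b\}$. Evaluating the minima and maxima along balanced binary trees gives the stated sizes, counting only the connections present. □

### B.2 Proof of Theorem 4.2

We use the following form of Chernoff's inequality (McDiarmid, 1998, Theorem 2.3). If $\bar Z$ is the average of $M$ i.i.d. variables in $[0,V]$ with mean $a$, then
$$\Pr\big(\bar Z\le(1-t)a\big)\le e^{-t^2Ma/(2V)},\qquad 0<t<1. \tag{5}$$

*Proof.* Write $\varepsilon=\varepsilon_r$. Apply Proposition B.1 with $\tau=\sqrt\varepsilon/2$, and let $B\ge1$ bound the resulting parameters. Clipping cannot increase the error, so this proves the first assertion. Now fix any class $\mathcal H_N$ containing a model $h^\star$ with uniform error at most $\sqrt\varepsilon/2$.

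**Step 1: round the parameters.** Consider a ReLU network with $W$ parameters in $[-B,B]$, depth $L$, and inputs bounded by $R$. Its values at layer $\ell$ are bounded by $R(BW)^\ell$. If every parameter moves by at most $\eta$ within $[-B,B]$, the largest change $e_\ell$ at layer $\ell$ satisfies
$$e_0=0,\qquad e_\ell\le BWe_{\ell-1}+W\eta R(BW)^{\ell-1}.$$
Induction gives $e_L\le\eta R(2BW)^L$. A grid of at most $(1+BR(2BW)^L/\delta)^W$ parameter vectors therefore approximates every such network uniformly within $\delta$.

Apply this to both architectures with $\delta=\varepsilon/(64A\Lambda)$. Pairing the grids gives a finite class $\mathcal G\subset\mathcal H_N$ with
$$\log|\mathcal G|=\mathcal O\Big((W_\phi L_\phi+W_\rho L_\rho)\log\frac{2ABR\Lambda(W_\phi+W_\rho)}{\varepsilon}\Big). \tag{6}$$
Averaging over the $N$ elements preserves both the bound $R$ and the encoder error $\delta$. Each $h\in\mathcal H_N$ is thus uniformly within $(\Lambda+1)\delta\le\varepsilon/(32A)$ of some $g\in\mathcal G$. Predictions and targets lie in $[-A,A]$, so the squared losses of $h$ and $g$ differ by at most $4A\cdot\varepsilon/(32A)=\varepsilon/8$.

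**Step 2: exclude inaccurate models.** On every sample, an $\varepsilon/4$-approximate minimizer $\widehat h$ satisfies
$$\widehat{\mathcal L}_M(\widehat h)\le\widehat{\mathcal L}_M(h^\star)+\varepsilon/4\le\varepsilon/2 .$$
If $\mathcal L_N(\widehat h)>\varepsilon$, Step 1 gives some $g\in\mathcal G$ with
$$\mathcal L_N(g)>7\varepsilon/8\qquad\text{and}\qquad\widehat{\mathcal L}_M(g)\le5\varepsilon/8 .$$
For a fixed $g$, inequality (5) with $V=4A^2$ and $t=2/7$ bounds the probability of this event by $e^{-M\varepsilon/(112A^2)}$. By a union bound, the failure probability is at most $\zeta$ whenever
$$M\ge\frac{112A^2}{\varepsilon}\Big(\log|\mathcal G|+\log\frac1\zeta\Big).$$
Substituting (6) gives the stated sample size. □
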